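# Hitting Times and the Round Complexity of the Decentralized Proximal Method of Multipliers for Separable Convex Programs with Affine Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the decentralized proximal method of multipliers (DPMM) of Gong and Zhang scales with the network. The coupled constraints are affine, and each local cost is a sum of univariate convex functions of linear forms. This class contains all linear programs, and no smoothness, strong convexity or error bound is assumed. The relevant network quantity is the hitting time $\tau$ of the gossip random walk.

Suppose that a KKT point exists and that local subproblems are solved exactly. With anchoring and a predetermined parameter schedule, DPMM then reduces the KKT residual to $\epsilon$ times the initial distance to the KKT set in $O(\chi\sqrt\tau\log^3(1/\epsilon))$ communication rounds. The bound is global. The constant $\chi$ depends only on the local matrices, and it is bounded independently of the number of agents when these come from a finite list.

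With constant parameters and unit relaxation, the best worst-case asymptotic factor of DPMM for scalar linear resource allocation is $1-\Theta(1/\tau)$ on every connected network. Finally, for oblivious linear multiplier methods at high accuracy, the factor $\sqrt\tau$ is necessary on complete graphs, expanders, paths and other families.

**Keywords**: Distributed convex optimization, coupled constraints, proximal method of multipliers, hitting time, communication complexity.

## 1 Introduction

A network of $m$ agents has to solve

$$
\min_x\ F(x)=\sum_{i=1}^mF_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^m(C_ix_i-d_i)\in\mathcal K=\{0_p\}\times\mathbb R^q_-.\tag{P}
$$

Agent $i$ alone knows $C_i$, $d_i$ and the closed proper convex function $F_i$, which includes the indicator of its local constraint set. In applications, the number $r=p+q$ of coupled constraints is often much smaller than $m$.

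Many methods for (P) give each agent a copy of the multiplier and reconcile the copies through exchanges between neighbors [1–4]. The DPMM of Gong and Zhang [1] needs one local proximal solve and one multiplier exchange per iteration. Its squared KKT residual is $o(1/k)$ under general convexity. Under a structural assumption it is eventually linearly convergent. That result involves an unspecified subregularity constant and an unspecified starting index, so it gives no count of rounds.

Explicit counts are known in two regimes. For smooth strongly convex costs, the optimal count is logarithmic in $1/\epsilon$ and depends on the spectral gap and on the conditioning of the costs [5]. For nonsmooth convex costs, the bound in [6] is proportional to $1/\epsilon$. The analyses of decentralized ADMM in [7, 8] are also expressed through the spectrum of the graph.

In centralized linear programming, restarted primal-dual methods converge linearly, with a global constant that depends on the costs and right-hand sides [9]. This dependence disappears in the final local phase [10]. Cole, Hertrich, Tao and Végh [11] reduced it to a polylogarithmic one globally, using circuit imbalances and variable fixing. Theirs is the closest precedent for our main theorem.

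**Table 1.** Communication rounds for (P). Accuracy measures differ between the references, $\lambda_2$ is the spectral gap, and problem constants are suppressed in the first four rows.

| Method | Costs | Rounds | Scope |
|---|---|---|---|
| [5] | smooth, strongly convex | $\lambda_2^{-1/2}\log(1/\epsilon)$ | global |
| [6] | Lipschitz, convex | $\lambda_2^{-1/2}/\epsilon$ | global |
| DPMM [1] | convex | $1/\epsilon^2$ | global |
| DPMM [1] | structured | $\log(1/\epsilon)$, constant unspecified | asymptotic |
| Theorem 1 | separable convex | $\chi\sqrt\tau\log^3(1/\epsilon)$ | global, uniform in the costs |

This paper makes three contributions, under the assumptions of Section 2.

- **A global polylogarithmic bound (Theorem 1).** An anchored DPMM with a fixed parameter schedule needs $O(\chi\sqrt\tau\log^3(1/\epsilon))$ rounds. The bound is uniform over the univariate costs and the vectors $d_i$. The method uses no line search, variable fixing or network-wide summation.
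- **The rate with constant parameters (Theorem 2).** On every linear program, degenerate or not, DPMM with unit parameters eventually contracts by $1-\Omega(1/(\chi^2\tau))$. For nondegenerate programs with equality coupling and unit relaxation, we compute the exact local factor. Whatever the other parameters, it is limited by the time needed to hit the at most $r$ agents that respond to the price.
- **A lower bound (Theorem 3).** At high accuracy, every oblivious linear multiplier method needs $\Omega(\sqrt m)$ rounds, even on the complete graph. A refinement matches $\sqrt\tau$ on networks realizing every order of $\tau$ between $m$ and $m^2$.

Several ingredients come from earlier work. Our exchange lemma combines Minty's existence theorem for monotone networks [12] with proximity estimates of the type in [13]. The schedule is inspired by double scaling for network flows [14]. The anchoring estimate adapts the analysis of Halpern's iteration in [16–18]. The lower bound uses the polynomial method [19, 20] and parallels results on quantum search, where the square root of a hitting time also appears [21, 22].

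Section 2 states the assumptions and Section 3 describes the method. Section 4 contains the theorems and proofs, Section 5 gives examples, and Section 6 concludes.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ denotes the pseudoinverse. For a convex set $\Omega$, the symbols $\delta_\Omega$, $\mathrm N_\Omega$ and $\mathcal P_\Omega$ denote its indicator, normal cone and projection. The polar of $\mathcal K$ is $\mathcal K^\circ=\mathbb R^p\times\mathbb R_+^q$, and $G_i(x_i)=C_ix_i-d_i$.

## 2 Network Model and Assumptions

**Assumption 1 (Network).** The graph is undirected and connected, and $m\ge2$. The matrix $L$ is its Laplacian for some positive edge weights, scaled so that $1/4\le\lambda_{\max}(L)\le1/2$.

One admissible choice is $L=(I-W)/4$, where $W$ has the Metropolis weights $1/(1+\max\{\deg i,\deg j\})$. We put $\mathbf L=L\otimes I_r$ and $\mathbf U=\mathbf L^{1/2}$.

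The matrix $I-L$ defines a symmetric random walk. For a nonempty set $S$ of agents, let $t^S_j$ be the expected time to reach $S$ from $j$. Then $t^S=0$ on $S$ and $Lt^S=1$ outside $S$. Define

$$
\tau_S=\frac1m\sum_jt_j^S,\qquad\tau=\max_i\tau_{\{i\}}.
$$

For $S=\{i\}$ we have $Lt^S=\mathbf 1-me_i$, so $\tau_{\{i\}}=mL^\dagger_{ii}$. Since $\operatorname{tr}L^\dagger\ge2(m-1)$, it follows that

$$
L^\dagger_{ii}\le\tau/m,\qquad\max\{m,\|L^\dagger\|\}\le\operatorname{tr}L^\dagger\le\tau.\tag{2.1}
$$

**Assumption 2 (Separable structure).** For each $i$,

$$
F_i(x_i)=h_i(B_ix_i)=\sum_jh_{ij}\big((B_ix_i)_j\big),
$$

where $B_i$ has full column rank and each $h_{ij}$ is closed, proper and convex on $\mathbb R$. For some $x_i$, each $(B_ix_i)_j$ lies in $\operatorname{dom}h_{ij}$, and lies in its relative interior if $h_{ij}$ is not polyhedral.

The rank condition can always be met by adding rows with zero cost. The last condition gives $\partial F_i(x_i)=B_i^\top\partial h_i(B_ix_i)$ [23, Theorems 23.8 and 23.9]. Polyhedral local constraints correspond to indicators of intervals.

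**Assumption 3 (Solvability).** Problem (P) has an optimal solution and a Lagrange multiplier.

Following [1], let $Y=\operatorname{col}(y_i)$ collect the multiplier copies, let $Z\in\operatorname{range}\mathbf U$, and put

$$
\Phi(x,Y,Z)=\begin{pmatrix}\operatorname{col}\big(\partial F_i(x_i)+C_i^\top y_i\big)\\ \operatorname{col}\big(\mathrm N_{\mathcal K^\circ}(y_i)-G_i(x_i)\big)+\mathbf UZ\\-\mathbf UY\end{pmatrix}.\tag{2.2}
$$

This operator is monotone, being a subdifferential plus a skew linear map. A pair $(x,y)$ satisfies the KKT conditions of (P) exactly when $0\in\Phi(x,\mathbf 1\otimes y,Z)$ for some $Z$. Thus $\mathcal M^*=\Phi^{-1}(0)$ is nonempty.

We group the variables as $\xi=(w,Y)$ with $w=(x,Z)$. An element of $\Phi(\xi)$ is written accordingly as $\zeta=(\pi,\rho)$ with $\pi=(\pi_x,\pi_Z)$. One may regard $\pi$ as a perturbation of the costs and $\rho$ as a perturbation of the budgets.

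To define the matrix constant, introduce slacks $\nu_i\in\mathbb R^r$, and set $\tilde x_i=(x_i,\nu_i)$ and $\tilde C_i=[\,C_i\ \ {-I_r}\,]$. Let $A$ be the matrix

$$
A\tilde x=\Big((B_ix_i,\nu_i)_{i=1}^m,\ \sum_i\tilde C_i\tilde x_i\Big).
$$

It has full column rank. Its last $r$ rows are the *coupling rows*, and the others are *local rows*. A *basis* is a set $I$ of rows such that $A_I$ is square and invertible. Let $\Pi_I$ select these rows, and put $P^I=A_I^{-1}\Pi_I$. For any matrix $P$ of the size of $P^I$, let $P_i$ be the block formed by the rows of $\tilde x_i$ and the last $r$ columns.

**Definition 1.** $\displaystyle\chi=1+\max_I\sum_{i=1}^m\big(\|P_i^I\|+\|\tilde C_iP_i^I\|\big)$.

**Proposition 1.** *For each basis, at most $r$ of the blocks $P_i^I$ are nonzero, and they are determined by the matrices of at most $r$ agents. In particular, if all pairs $(B_i,C_i)$ belong to a fixed finite list, then $\chi$ is bounded independently of $m$. If $r=1$ and $B_i=C_i=1$, then $\chi=3$.*

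*Proof.* A basis contains at least $\sum_i\dim\tilde x_i-r$ local rows. By linear independence, at most $\dim\tilde x_i$ of them belong to agent $i$. Hence all but at most $r$ agents contribute exactly $\dim\tilde x_i$ rows, which forces $P_i^I=0$. Removing these agents leaves a square system that involves only the others.

In the scalar case, a nonzero block is $(1,0)^\top$ or $(0,-1)^\top$, so the maximum equals $2$. ∎

## 3 Scheduled Decentralized Proximal Method of Multipliers

We use DPMM with exact local solves and unit relaxation, that is, $\theta_i=1$ in [1]. Positive parameters $\alpha_i,\gamma_i,\beta$ are *admissible* if $\gamma_i\beta\lambda_{\max}(L)<1$ for all $i$. The agents store $\Lambda=\operatorname{col}(\lambda_i)=\mathbf UZ$ in place of $Z$. One iteration is

$$
\begin{aligned}
\hat x_i&=\arg\min_u\Big\{F_i(u)+\tfrac1{2\gamma_i}\big\|\mathcal P_{\mathcal K^\circ}\big(y_i-\gamma_i\lambda_i+\gamma_iG_i(u)\big)\big\|^2+\tfrac1{2\alpha_i}\|u-x_i\|^2\Big\},\\
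\hat y_i&=\mathcal P_{\mathcal K^\circ}\big(y_i-\gamma_i\lambda_i+\gamma_iG_i(\hat x_i)\big),\qquad\hat\lambda_i=\lambda_i+\beta\sum_jL_{ij}\hat y_j,\\
x_i^+&=\hat x_i,\qquad y_i^+=\hat y_i+\gamma_i(\lambda_i-\hat\lambda_i),\qquad\lambda_i^+=\hat\lambda_i.
\end{aligned}\tag{3.1}
$$

It takes one communication round. We call $\hat\xi$ the *prediction* and write $\xi^+=T\xi$. With $\Upsilon=\operatorname{diag}(\alpha_iI)$ and $\Gamma=\operatorname{diag}(\gamma_iI)$, define, in the order $(x,Y,Z)$,

$$
\mathbf H=\operatorname{diag}(\Upsilon^{-1},\Gamma^{-1},\beta^{-1}I),\qquad M=\begin{pmatrix}I&0&0\\0&I&-\Gamma\mathbf U\\0&0&I\end{pmatrix},\qquad Q=\mathbf HM.
$$

For admissible parameters,

$$
\mathbf D=Q+Q^\top-M^\top\mathbf HM=\operatorname{diag}(\Upsilon^{-1},\Gamma^{-1},\beta^{-1}I-\mathbf U\Gamma\mathbf U)\succ0.
$$

The next proposition is essentially contained in [1].

**Proposition 2.** *The prediction is the unique solution of $Q(\xi-\hat\xi)\in\Phi(\hat\xi)$, and $T\xi=\xi-M(\xi-\hat\xi)$. For all $\xi,\xi'$,*

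$$
\|T\xi-T\xi'\|_{\mathbf H}^2\le\|\xi-\xi'\|_{\mathbf H}^2-\|(\xi-\hat\xi)-(\xi'-\hat\xi')\|_{\mathbf D}^2.\tag{3.2}
$$

*Proof.* The inclusion collects the optimality conditions in (3.1), with $\hat Z=Z+\beta\mathbf U\hat Y$. Its solution is unique because $\Phi$ is monotone and $Q+Q^\top\succ0$. The formula for $T$ is the last line of (3.1).

Put $u=(\xi-\hat\xi)-(\xi'-\hat\xi')$. Monotonicity gives $\langle Qu,\xi-\xi'\rangle\ge\langle Qu,u\rangle$. Expanding $\|\xi-\xi'-Mu\|^2_{\mathbf H}$ now yields (3.2). ∎

We call $\zeta=Q(\xi-\hat\xi)=\mathbf H(\xi-T\xi)\in\Phi(\hat\xi)$ the *certificate* of the prediction.

For $s>0$, let $T_s$ be the map with $\alpha_i=\beta=s$ and $\gamma_i=1/s$. These parameters are admissible. The $\mathbf H$-norm and its dual become

$$
\|\xi\|_s=\big(\|w\|^2/s+s\|Y\|^2\big)^{1/2},\qquad\|\zeta\|_s^*=\big(s\|\pi\|^2+\|\rho\|^2/s\big)^{1/2}.
$$

Both $M-I$ and $M^{-1}-I$ have operator norm at most one in $\|\cdot\|_s$. Therefore

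$$
\|\zeta\|_s^*=\|\xi-T_s\xi\|_s,\qquad\tfrac12\|\zeta\|_s^*\le\|\xi-\hat\xi\|_s\le2\|\zeta\|_s^*.\tag{3.3}
$$

A *stage* with weight $s$, anchor $\bar\xi$ and length $K$ computes

$$
z^0=\bar\xi,\qquad z^{k+1}=\frac1{k+2}\bar\xi+\frac{k+1}{k+2}T_sz^k\quad(0\le k<K),\tag{3.4}
$$

and returns the prediction $\hat z^K$. It takes $K+1$ rounds.

**Algorithm 1 (Scheduled DPMM).**

*Parameters:* integers $J,K\ge1$, and $n_a=3J-2a$.

*Initialization:* any $\xi^0=(w^0,Y^0)$ with $\Lambda^0=0$. Set $\bar Y=Y^0$.

For $a=0,1,\dots,J$:

1. Set $\bar w=w^0$.
2. For $b=0,1,\dots,n_a$, run a stage with weight $2^{a-b}$, anchor $(\bar w,\bar Y)$ and length $K$. Denote its output by $(w,Y)$, and set $\bar w=w$.
3. Set $\bar Y=Y$.

Return the last output.

The algorithm takes $(J+1)(2J+1)(K+1)$ rounds. Each agent stores a constant number of copies of its own variables and sends only $\hat y_i$.

## 4 Convergence Analysis

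Throughout this section, Assumptions 1–3 hold and $\kappa=\chi\sqrt\tau$.

### 4.1 An Exchange Property

The solutions of a linear program can jump when its costs change, and its multipliers can jump when its budgets change. In contrast, solutions depend stably on the budgets, and multipliers depend stably on the costs. We first establish this for the system

$$
v\in\mathcal A(A\tilde x+o),\qquad A^\top v=c,\tag{4.1}
$$

where $\mathcal A$ is a Cartesian product of maximal monotone operators on $\mathbb R$. Let $\mathcal C$ be the convex hull of the matrices $P^I$. For every positive diagonal matrix $D$, Cramer's rule and the Cauchy–Binet formula give the identity [15]

$$
(A^\top DA)^{-1}A^\top D=\frac{\sum_I\det(D_I)\det(A_I)^2P^I}{\sum_I\det(D_I)\det(A_I)^2}\in\mathcal C,\tag{4.2}
$$

where $D_I$ is the principal submatrix indexed by $I$.

**Lemma 1.** *Suppose that $(\tilde x^l,v^l)$ solves (4.1) with data $(o^l,c^l)$ for $l=1,2$. Then (4.1) with data $(o^2,c^1)$ has a solution $(\tilde x,v)$ such that, for some $P,P'\in\mathcal C$,*

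$$
\tilde x-\tilde x^1=P(o^1-o^2),\qquad v-v^2=P'^\top(c^1-c^2).\tag{4.3}
$$

*Proof.* Suppose first that each factor of $\mathcal A$ is a function on $\mathbb R$ whose difference quotients lie in a compact subset of $(0,\infty)$. The map $\tilde x\mapsto A^\top\mathcal A(A\tilde x+o^2)$ is then continuous and strongly monotone, so a solution exists. There are positive diagonal matrices $D,D'$ with

$$
v-v^1=D\big(A(\tilde x-\tilde x^1)+o^2-o^1\big),\qquad v-v^2=D'A(\tilde x-\tilde x^2).
$$

Since $A^\top(v-v^1)=0$ and $A^\top(v-v^2)=c^1-c^2$, we obtain

$$
\tilde x-\tilde x^1=(A^\top DA)^{-1}A^\top D(o^1-o^2),\qquad v-v^2=D'A(A^\top D'A)^{-1}(c^1-c^2).
$$

By (4.2), this is (4.3).

In general, for $0<\eta<1$ let $\mathcal A_\eta$ have the graph $\{(u+\eta v,v+\eta u):v\in\mathcal A(u)\}$. By maximal monotonicity, its factors are functions on all of $\mathbb R$, and their difference quotients lie in $[\eta,1/\eta]$. Put $u^l=A\tilde x^l+o^l$. Then $(\tilde x^l,v^l+\eta u^l)$ solves the system for $\mathcal A_\eta$ with data $(o^l+\eta v^l,c^l+\eta A^\top u^l)$.

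Apply the first case to these two solutions. Since $\mathcal C$ is compact, the resulting matrices converge along a sequence $\eta\to0$. By (4.3), so do the resulting solutions. Their limit satisfies (4.3), and it solves (4.1) because the graph of $\mathcal A$ is closed. ∎

**Lemma 2 (Exchange).** *Let $(\pi^l,\rho^l)\in\Phi(w^l,Y^l)$ for $l=1,2$. There is a point $(w',Y')$ such that*

$$
(\pi^1,\rho^2)\in\Phi(w',Y'),\qquad\|w'-w^1\|\le\kappa\|\rho^1-\rho^2\|,\qquad\|Y'-Y^2\|\le\kappa\|\pi^1-\pi^2\|.
$$

*Proof.* Take $\mathcal A=\prod_i(\partial h_i\times\mathrm N_{\mathcal K})\times\mathrm N_{\{d\}}$ with $d=\sum_id_i$. Denote the last $r$ entries of $v$ by $y$. Given $(\pi,\rho)$ with $\pi_Z\in\operatorname{range}\mathbf U$, put

$$
E=-\mathbf U^\dagger\pi_Z,\qquad o=\Big(0,\sum_i\rho_i\Big),\qquad c_i=(\pi_{x,i},0)-\tilde C_i^\top E_i.
$$

Recall that $\nu_i\in\mathrm N_{\mathcal K^\circ}(y_i)$ is equivalent to $y_i\in\mathrm N_{\mathcal K}(\nu_i)$. Hence $(\pi,\rho)\in\Phi(x,Y,Z)$ holds exactly when (4.1) has a solution $(\tilde x,v)$, with $\tilde x_i=(x_i,\nu_i)$, for which

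$$
Y=\mathbf 1\otimes y+E,\qquad Z=\mathbf U^\dagger\operatorname{col}(\rho_i+\tilde C_i\tilde x_i-d_i).\tag{4.4}
$$

The coupling rows of (4.1) ensure that the last column vector has block sum zero, so it lies in the range of $\mathbf U$.

The vector $o$ depends only on $\rho$, and $c$ only on $\pi$. Lemma 1 and (4.4) thus produce a point with $(\pi^1,\rho^2)\in\Phi(w',Y')$.

For the first estimate, let $u=\sum_i(\rho_i^1-\rho_i^2)$. Then $\|u\|\le\sqrt m\,\|\rho^1-\rho^2\|$ and $\tilde x_i'-\tilde x_i^1=P_iu$. By (2.1), $\|\mathbf U^\dagger\|\le\sqrt\tau$, and each block row or block column of $\mathbf U^\dagger$ has norm at most $\sqrt{\tau/m}$. Hence

$$
\|x'-x^1\|\le\sum_i\|P_i\|\|u\|,\qquad\|Z'-Z^1\|\le\sqrt\tau\,\|\rho^1-\rho^2\|+\sqrt{\tau/m}\sum_i\|\tilde C_iP_i\|\|u\|.
$$

By convexity, $\sum_i(\|P_i\|+\|\tilde C_iP_i\|)\le\chi-1$ on $\mathcal C$. Adding the two bounds and using $m\le\tau$ gives the first estimate.

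For the second, $y'-y^2=\sum_iP_i'^\top(c_i^1-c_i^2)$, so

$$
\|y'-y^2\|\le\sum_i\Big(\|P_i'\|+\sqrt{\tau/m}\,\|\tilde C_iP_i'\|\Big)\|\pi^1-\pi^2\|.
$$

The claim follows from $\|Y'-Y^2\|\le\sqrt m\,\|y'-y^2\|+\sqrt\tau\,\|\pi^1-\pi^2\|$. ∎

### 4.2 Global Complexity Under the Schedule

We next compare the output of a stage with an arbitrary point of the graph of $\Phi$.

**Lemma 3.** *Let a stage with weight $s$, anchor $\bar\xi$ and length $K$ return $\xi$ with certificate $\zeta$. Whenever $\zeta'\in\Phi(\xi')$,*

$$
\|\zeta\|_s^*\le\Big(1+\frac4K\Big)\|\zeta'\|_s^*+\frac2K\|\bar\xi-\xi'\|_s,\tag{4.5}
$$

$$
\|\xi-\bar\xi\|_s\le2\|\zeta\|_s^*+2\|\bar\xi-\xi'\|_s+\Big(4+\frac K2\Big)\|\zeta'\|_s^*.\tag{4.6}
$$

*Proof.* In this proof, unmarked norms and inner products are those of $\|\cdot\|_s$. Let $g_k=z^k-T_sz^k$. Since $T_s$ is nonexpansive,

$$
\langle g_{k+1}-g_k,z^{k+1}-z^k\rangle\ge\tfrac12\|g_{k+1}-g_k\|^2.
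$$

By (3.4),

$$
z^{k+1}-z^k=\frac{\bar\xi-z^{k+1}}{k+1}-g_k=\frac{\bar\xi-z^k-(k+1)g_k}{k+2}.
$$

Use the first expression in the product with $g_{k+1}$ and the second in the product with $g_k$. With $V_k=\langle g_k,\bar\xi-z^k\rangle-\frac k2\|g_k\|^2$, this gives $V_{k+1}/(k+1)\ge V_k/(k+2)$. Since $V_0=0$, we get $V_K\ge0$.

The point $z'=\xi'+Q^{-1}\zeta'$ has prediction $\xi'$ and certificate $\zeta'$. Put $g'=z'-T_sz'$ and $d_0=\|\bar\xi-z'\|$. By (3.3),

$$
\|g'\|=\|\zeta'\|_s^*,\qquad d_0\le\|\bar\xi-\xi'\|+2\|g'\|.
$$

Induction in (3.4) gives $\|z^k-z'\|\le d_0+\frac k2\|g'\|$. From $V_K\ge0$ and the monotonicity of $I-T_s$,

$$
\frac K2\|g_K\|^2\le\langle g_K,\bar\xi-z'\rangle+\langle g',z'-z^K\rangle\le d_0\big(\|g_K\|+\|g'\|\big)+\frac K2\|g'\|^2.
$$

Thus $\|g_K\|\le\|g'\|+2d_0/K$, which proves (4.5). Finally, (4.6) follows from $\|\xi-\bar\xi\|\le\|\hat z^K-z^K\|+\|z^K-z'\|+d_0$ and (3.3). ∎

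The leading coefficient in (4.5) is close to one. This matters because a constant-factor loss would compound over the stages. The block-diagonal metric of DPMM also lets us change $s$ without any loss in the bound on $\pi$.

**Theorem 1.** *Under Assumptions 1–3, let $\xi^*=(w^*,Y^*)\in\mathcal M^*$ and $R=\|\xi^0-\xi^*\|$. If $K\ge112\,\kappa J$, the output $\xi=(x,Y,Z)$ of Algorithm 1 satisfies*

$$
\operatorname{dist}\big(0,\Phi(\xi)\big)\le2^{-J}R/\kappa,\qquad\operatorname{dist}\Big(\sum_iG_i(x_i),\mathcal K\Big)\le2^{-J}R,
$$

$$
|F(x)-F(x^*)|\le\big(320JR+\|Y^*\|\big)\,2^{-J}R/\kappa.
$$

*In particular, for $0<\epsilon\le1/2$, a KKT residual of at most $\epsilon\operatorname{dist}(\xi^0,\mathcal M^*)$ is reached in*

$$
O\big(\chi\sqrt\tau\,\log^3(1/\epsilon)\big)
$$

*rounds, with an absolute implied constant.*

*Proof.* The case $R=0$ is trivial. Put

$$
\bar\kappa=\frac K{112J}\ge\kappa\ge1,\qquad\sigma_j=\frac{2^{-j}R}{\bar\kappa}.
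$$

Stage $(a,b)$ has weight $s=\sigma_b/\sigma_a$. After division by $\sqrt{\sigma_a\sigma_b}$, its two norms become

$$
\Big(\frac{\|w\|^2}{\sigma_b^2}+\frac{\|Y\|^2}{\sigma_a^2}\Big)^{1/2}\quad\text{and}\quad\Big(\frac{\|\pi\|^2}{\sigma_a^2}+\frac{\|\rho\|^2}{\sigma_b^2}\Big)^{1/2}.
$$

Let $e_{a,b}$ be the normalized norm of the certificate of this stage, and let $e_{a,-1}=0$. We prove by induction over the stages that $e_{a,b}\le1$.

Let $(\xi^1,\zeta^1)$ be the output and certificate of stage $(a,b-1)$, or $(\xi^*,0)$ if $b=0$. Let $(\xi^2,\zeta^2)$ be those of stage $(a-1,n_{a-1})$, or $(\xi^*,0)$ if $a=0$. Since $n_{a-1}=n_a+2$, the induction hypothesis gives

$$
\|\pi^1\|\le e_{a,b-1}\sigma_a,\quad\|\rho^1\|\le2\sigma_b,\quad\|\pi^2\|\le2\sigma_a,\quad\|\rho^2\|\le2^{b-n_a-2}\sigma_b.
$$

Let $\xi'$ be the point given by Lemma 2. The normalized norm $e'$ of $\zeta'=(\pi^1,\rho^2)$ satisfies

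$$
e'\le e_{a,b-1}+2^{b-n_a-2}\le5/4.
$$

Moreover, the anchor satisfies

$$
\|\bar w-w'\|\le3\bar\kappa\sigma_b,\qquad\|\bar Y-Y'\|\le3\bar\kappa\sigma_a.
$$

For $b\ge1$, the first bound follows from Lemma 2 because $\bar w=w^1$. For $b=0$, use also $\rho^1=0$ and $\|w^0-w^*\|\le\bar\kappa\sigma_0$. The second bound follows in the same way, with $\bar Y=Y^2$ when $a\ge1$.

Now (4.5) yields

$$
e_{a,b}\le e'+\frac{5+6\sqrt2\,\bar\kappa}K\le e_{a,b-1}+2^{b-n_a-2}+\frac{14\bar\kappa}K.
$$

The current inner loop has at most $3J+1\le4J$ stages. Summing over those performed so far gives $e_{a,b}\le\frac12+56\bar\kappa J/K=1$, which completes the induction. The last stage has $a=b=J$, so its certificate $\zeta=(\pi,\rho)$ satisfies $\|\zeta\|\le\sigma_J\le2^{-J}R/\kappa$.

By (4.6), the normalized distance between the output and the anchor of any stage is at most $7+6\sqrt2\,\bar\kappa+5K/8\le K$. Summing along the last inner loop gives

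$$
\|w-w^0\|\le K\sum_b\sigma_b\le224JR.
$$

Summing over the outer loop gives the same bound for $\|Y-Y^0\|$. Hence $\|\xi-\xi^*\|\le320JR$.

It remains to bound the constraint violation and the objective error. By (2.2),

$$
G_i(x_i)=\nu_i+(\mathbf UZ)_i-\rho_i,\qquad\nu_i\in\mathcal K,\quad\langle y_i,\nu_i\rangle=0.\tag{4.7}
$$

Summing over $i$ bounds the violation by $\sqrt m\,\|\rho\|\le2^{-J}R$.

Relation (4.7) also holds at $\xi^*$, with zero residual and some slacks $\nu_i^*\in\mathcal K$. We have $\langle y_i,\nu_i^*\rangle\le0$ and $\langle y^*,\nu_i\rangle\le0$. The subgradient inequalities for $F$ at $x^*$ and at $x$ therefore give

$$
\langle Y^*,\rho\rangle\le F(x)-F(x^*)\le\langle\pi,w-w^*\rangle+\langle Y,\rho\rangle=\langle\zeta,\xi-\xi^*\rangle+\langle Y^*,\rho\rangle.
$$

This proves the objective bound. For the count of rounds, take $J=\lceil\log_2(1/\epsilon)\rceil$ and $K=\lceil112\kappa J\rceil$. ∎

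**Remark 1.** The schedule does not use $R$. If $\kappa$ is unknown, the agents can run Algorithm 1 with $K=1,2,4,\dots$. After $O(\kappa J^3)$ rounds, every newly completed run satisfies the theorem.

**Remark 2.** No fixed choice of parameters gives a polylogarithmic bound that is uniform in the costs. Take $C_i=0$, $d_i=0$ and $F_i(x)=2\epsilon x+\delta_{[-1,1]}(x)$, and start (3.1) from zero. The residual then equals $2\epsilon\operatorname{dist}(0,\mathcal M^*)$ for $\Omega(1/\epsilon)$ iterations.

### 4.3 Linear Rate With Constant Parameters

Suppose that $q=0$ and $F_i(x_i)=c_i^\top x_i+\delta_{\Omega_i}(x_i)$ with polyhedra $\Omega_i$. For a KKT pair $(x^*,y^*)$, let $V_i=\mathrm N_{\Omega_i}(x_i^*)^\perp$. We call the pair *nondegenerate* if

- $-c_i-C_i^\top y^*\in\operatorname{ri}\mathrm N_{\Omega_i}(x_i^*)$ for each $i$, and
- the map $(u_i)\mapsto\sum_iC_iu_i$ is a bijection from $\prod_iV_i$ onto $\mathbb R^r$.

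The set $S=\{i:V_i\ne\{0\}\}$ of *marginal agents* then has at most $r$ elements. The other agents do not react to small price changes.

We also use the following scalar instances. For a set $S$ of agents, $\mathcal I(S)$ is the problem

$$
\min\ -\sum_ix_i\quad\text{s.t.}\quad\sum_ix_i=0,\qquad x_i\in\mathbb R\ \ (i\in S),\qquad x_i=0\ \ (i\notin S).
$$

Here $\chi=3$. If $S\neq\emptyset$, the multiplier is $y^*=1$ and $\operatorname{dist}(0,\mathcal M^*)=\sqrt m$.

**Theorem 2.** *Under Assumptions 1–3, consider (3.1) with constant admissible parameters.*

**(a)** *If all $h_{ij}$ are polyhedral and $\alpha_i=\gamma_i=\beta=1$, then for all sufficiently large $k$,*

$$
\operatorname{dist}^2(\xi^{k+1},\mathcal M^*)\le\Big(1-\frac1{18\chi^2\tau}\Big)\operatorname{dist}^2(\xi^k,\mathcal M^*).
$$

**(b)** *Let $\xi^*$ correspond to a nondegenerate pair with marginal set $S$. Put $\mathbf N=\operatorname{diag}(\alpha_iC_i\mathcal P_{V_i}C_i^\top)$ and*

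$$
\mu=\min_{Y\ne0}\frac{\langle Y,(\beta\mathbf L+\mathbf N)Y\rangle}{\langle Y,(\Gamma^{-1}+\mathbf N)Y\rangle}.
$$

*For almost every initial state $\xi^0$ near $\xi^*$,*

$$
\limsup_{k\to\infty}\|\hat Y^k-Y^*\|^{1/k}=\sqrt{1-\mu}.
$$

*For all admissible parameters, $\mu\le\min\{4/\tau_S,\ r/m\}$.*

**(c)** *Let $\tau_{\{i\}}=\tau$. On $\mathcal I(\{i\})$, started from zero, this upper limit is at least $1-4/\tau$ for all admissible parameters.*

*Proof.* **(a)** By linear programming duality, $\mathcal M^*=\arg\min\psi_P\times\arg\min\psi_D$, where

$$
\psi_P(w)=F(x)+\sum_i\delta_{\mathcal K}\big(G_i(x_i)-(\mathbf UZ)_i\big),
$$

$$
\psi_D(Y)=\sum_i\big(F_i^*(-C_i^\top y_i)+\langle d_i,y_i\rangle+\delta_{\mathcal K^\circ}(y_i)\big)+\delta_{\ker\mathbf U}(Y),
$$

and $F_i^*$ is the conjugate of $F_i$. Both functions are polyhedral, so each has finitely many distinct subdifferentials, all closed. Hence there is $\eta>0$ such that any point with a subgradient of norm at most $\eta$ is a minimizer.

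Let $\zeta=(\pi,\rho)\in\Phi(w,Y)$ with $\|\zeta\|\le\eta$. Apply Lemma 2 to this point and a zero of $\Phi$. We get $(\pi,0)\in\Phi(w',Y')$ with $\|w'-w\|\le\kappa\|\rho\|$. Then $\pi\in\partial\psi_P(w')$, so $w'$ minimizes $\psi_P$. With the two points interchanged, Lemma 2 gives a minimizer of $\psi_D$ within $\kappa\|\pi\|$ of $Y$. Thus

$$
\operatorname{dist}\big((w,Y),\mathcal M^*\big)\le\kappa\|\zeta\|.
$$

For the chosen parameters, $\mathbf H=I$ and $\mathbf D\succeq I/2$. By (3.2), $\xi^k-\hat\xi^k\to0$. For large $k$, the last estimate and (3.3) give

$$
\operatorname{dist}(\xi^k,\mathcal M^*)\le(2\kappa+1)\|\xi^k-\hat\xi^k\|\le3\kappa\|\xi^k-\hat\xi^k\|.
$$

Now use (3.2) with $\xi'$ equal to the projection of $\xi^k$ onto $\mathcal M^*$.

**(b)** By (3.2), a trajectory that starts near $\xi^*$ stays near it, and so do its predictions. The first nondegeneracy condition makes $\mathcal P_{\Omega_i}$ affine near $x_i^*-\alpha_i(c_i+C_i^\top y^*)$. With $u^k=\hat Y^k-Y^*$, this gives

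$$
\hat x_i^k-x_i^*=\mathcal P_{V_i}\big(x_i^k-x_i^*-\alpha_iC_i^\top u_i^k\big).
$$

Since $x^{k+1}=\hat x^k$, we obtain $\operatorname{col}\big(C_i(\hat x_i^{k+1}-\hat x_i^k)\big)=-\mathbf Nu^{k+1}$.

Put $\mathbf W=\Gamma^{-1}-\beta\mathbf L\succ0$. By (3.1),

$$
\Gamma^{-1}(Y^{k+1}-Y^*)=\mathbf Wu^k,\qquad\Lambda^{k+1}-\Lambda^k=\beta\mathbf Lu^k.
$$

Subtracting two consecutive equations for $\hat Y$ yields

$$
(\Gamma^{-1}+\mathbf N)u^{k+1}=\mathbf W(2u^k-u^{k-1}),\qquad k\ge1.\tag{4.8}
$$

The second nondegeneracy condition implies $\beta\mathbf L+\mathbf N\succ0$. Hence the generalized eigenvalues $\omega$ of $\mathbf W$ relative to $\Gamma^{-1}+\mathbf N$ lie in $(0,1)$, and the largest is $1-\mu$. In an eigenbasis, (4.8) splits into scalar recurrences with characteristic polynomial $z^2-2\omega z+\omega$. Both roots have modulus $\sqrt\omega$.

The upper limit is therefore $\sqrt{1-\mu}$ whenever $u^0$ has a nonzero component in the top eigenspace. For fixed $w^0$, the map $Y^0\mapsto u^0$ is affine and invertible, so this holds almost everywhere.

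To bound $\mu$, we may assume $|S|<m$, since otherwise both bounds are trivial. Take $Y=t\otimes y$ with $y\ne0$ and $t=0$ on $S$. Then $\mathbf NY=0$, and admissibility gives

$$
\mu\le\frac{t^\top Lt}{\lambda_{\max}(L)\|t\|^2}.
$$

For $t=t^S$, we have $t^\top Lt=m\tau_S$ and $\|t\|^2\ge m\tau_S^2$, so $\mu\le4/\tau_S$. For the indicator of the complement of $S$, we have $t^\top Lt\le\lambda_{\max}(L)|S|(m-|S|)/m$, so $\mu\le|S|/m\le r/m$.

**(c)** This instance is nondegenerate with marginal set $\{i\}$. The iteration is globally affine, so (4.8) holds from any start. The matrix $\Gamma^{-1}+\mathbf N$ is diagonal, and $\mathbf W$ is nonnegative and irreducible. By the Perron–Frobenius theorem, the top eigenvector is positive.

From the zero start, $u_i^0=-1/(1+\alpha_i\gamma_i)$ and $u_j^0=-1$ for $j\ne i$. The top component is thus nonzero, and the upper limit is $\sqrt{1-\mu}\ge1-4/\tau$. ∎

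### 4.4 Lower Bound for Oblivious Linear Methods

On scalar instances, an *oblivious linear multiplier method* works as follows. Each agent holds finitely many real registers, initially zero. A round has two steps.

1. Agent $i$ forms linear combinations $x,y$ of its registers. It stores the saddle point $(\hat x,\hat y)$ of
$$
F_i(\hat x)+\hat y\,G_i(\hat x)+\frac{(\hat x-x)^2}{2\alpha}-\frac{(\hat y-y)^2}{2\gamma}.
$$
2. It replaces its registers by linear combinations of its own registers and those of its neighbors.

The final multiplier estimate of each agent is one of its registers. All coefficients, including $\alpha,\gamma>0$, may depend on the agent, the round, the whole graph and the target accuracy. They may not depend on the functions $F_i$.

This class contains Algorithm 1 started from zero. It also contains DPMM with any predetermined relaxation, momentum or restart schedule.

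**Theorem 3.** *Suppose that the graph contains $n\ge24$ agents at pairwise distance at least $\ell\ge1$, and let $\epsilon\le1/(9\sqrt\tau)$. If an oblivious linear multiplier method returns, after $N$ rounds, a point with*

$$
\operatorname{dist}\big(0,\Phi(\xi)\big)\le\epsilon\operatorname{dist}(0,\mathcal M^*)
$$

*on every instance $\mathcal I(S)$ with $S\ne\emptyset$, then $N\ge\ell\sqrt n/5$.*

*Proof.* Restrict $S$ to subsets of the $n$ given agents, and let $u\in\{0,1\}^n$ be its indicator. For $i\notin S$, the local solve returns $(0,y)$. For $i\in S$, it returns a fixed affine function of $(x,y)$. At each of the $n$ agents it can therefore be written as $(0,y)+u_i\varphi(x,y)$, with $\varphi$ affine and independent of $S$.

Expanding the computation expresses each register as a polynomial in $u$. Every monomial comes from a chain of local solves, each feeding a later one. Passing between two distinct given agents takes at least $\ell$ rounds. After the reduction $u_i^2=u_i$, the output $y_1$ is thus a polynomial $f(u)$ of degree at most $1+N/\ell$. For $u=0$ all registers remain zero, so $f(0)=0$.

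Now let $u\ne0$, and take $i\in S$ and $\zeta\in\Phi(\xi)$ with $\|\zeta\|\le\epsilon\sqrt m$. We have $\pi_{x,i}=y_i-1$. By (2.1), $|y_1-y_i|\le2\sqrt{\tau/m}\,\|\pi_Z\|$. Hence

$$
|f(u)-1|\le3\sqrt{\tau/m}\,\|\zeta\|\le1/3.
$$

A real polynomial that approximates the OR of $n$ bits within $1/3$ has degree at least $\sqrt{n/6}$ [19]. Therefore $N\ge\ell(\sqrt{n/6}-1)\ge\ell\sqrt n/5$. ∎

## 5 Examples

### 5.1 Networks

The quantity $\tau/m$ lies between one quarter of the largest effective resistance and that resistance. Table 2 follows from standard resistance estimates [24] and Theorems 1–3.

**Table 2.** Orders of magnitude for scalar linear resource allocation with Metropolis weights, omitting logarithms of $1/\epsilon$. The second column is also the worst-case asymptotic number of rounds per halving of the error for the best constant parameters in (3.1).

| Network | $\tau$ | Algorithm 1 | Lower bound |
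|---|---|---|---|
| Complete graph, regular expander | $m$ | $\sqrt m$ | $\sqrt m$ |
| Torus of fixed dimension at least 3 | $m$ | $\sqrt m$ | $\sqrt m$ |
| Two-dimensional torus | $m\log m$ | $\sqrt{m\log m}$ | $\sqrt m$ |
| Cubic expander with a path of length $\ell$ attached to each vertex | $m\ell$ | $\sqrt{m\ell}$ | $\sqrt{m\ell}$ |
| Path, cycle | $m^2$ | $m$ | $m$ |

In Theorem 3, we use all agents for the first three rows, the ends of the paths for the fourth, and 24 evenly spaced agents for the last. The first row shows that a spectral gap of order one does not give a rate independent of $m$.

### 5.2 Problem Classes

*One coupled convex inequality.* Let $f_i,g_i$ be arbitrary real-valued convex functions and $\Omega_i$ nonempty compact convex sets. Consider minimizing $\sum_if_i(x_i)$ subject to $x_i\in\Omega_i$ and $\sum_ig_i(x_i)\le0$, under Slater's condition. The functions

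$$
h_i(t)=\min\{f_i(x):x\in\Omega_i,\ g_i(x)\le t\}
$$

are closed, proper and convex. The problem is equivalent to minimizing $\sum_ih_i(t_i)$ subject to $\sum_it_i\le0$. For this formulation $\chi=3$, and a local solve is a convex program in $(x_i,t_i)$. Theorem 1 gives $O(\sqrt\tau\log^3(1/\epsilon))$ rounds with an absolute constant, in any local dimension.

*Regularized regression.* All losses and regularizers listed in [1, Table 2] are sums of univariate convex functions of linear forms. For OSCAR, use $\max\{|a|,|b|\}=(|a+b|+|a-b|)/2$. In particular, Theorem 1 covers every feasible instance of the logistic regression problem in [1, Example 1]. When all agents have different matrices, as they do there, $\chi$ is finite but may grow with $m$.

## 6 Conclusion

For separable convex programs with affine coupling, anchoring and a fixed parameter schedule give DPMM a global bound of $O(\chi\sqrt\tau\log^3(1/\epsilon))$ rounds, uniform in the costs and budgets. With constant parameters and unit relaxation, its worst-case asymptotic time scale on scalar linear programs is $\tau$ itself.

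The lower bound concerns oblivious linear methods only. It does not cover adaptive procedures such as bisection on the price with network-wide sums. We have not determined the optimal power of $\log(1/\epsilon)$, and Theorem 1 does not cover several nonlinear coupled constraints.
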